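\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\edim}{\mathrm{dim_E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fac}{\mathrm{fac}}

\title{On the Relationship of Eluder Dimension and Regret\\ beyond Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
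On a ball of a reproducing kernel Hilbert space, eluder dimension and information gain are equivalent, and when they are large every bandit algorithm has large regret. We determine how much regret a large eluder dimension forces on an arbitrary convex symmetric class, when an adaptive adversary chooses the available actions. Up to logarithmic factors, the smallest minimax regret compatible with an $\epsilon$-eluder dimension of $n$ is $\min\{\epsilon T,\sqrt{\epsilon}\,T^{3/4},\sqrt{nT}\}$. The middle term is absent in Hilbert spaces, and it does not depend on $n$. The rate is attained by a linear class with an $\ell_1$ constraint, for which the eluder dimension and the critical information gain of every enclosing kernel ball are exponentially larger than the sample complexity. On this class Thompson sampling has Bayesian regret $\tO(T^{3/4})$, while every upper confidence bound algorithm has linear regret for $n$ rounds.
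\end{abstract}

\section{Introduction}

Russo and Van Roy \cite{RV13} introduced the eluder dimension to analyze \textit{upper confidence bound} (UCB) algorithms and \textit{Thompson sampling} (TS) with a general function class. Their bounds allow the set of available actions to change arbitrarily between rounds. For a ball of a \textit{reproducing kernel Hilbert space} (RKHS), the corresponding measure is the information gain of Srinivas et al.\ \cite{SKKS10}. Huang, Kakade, Lee and Lei \cite{HKLL21} proved that the two measures are equivalent on RKHS balls; one direction also appears in \cite{JLM21}. On these balls the measures are necessary as well as sufficient, since Ma and Scarlett \cite{MS26} recently gave a regret lower bound in terms of information gain for general kernels.

The note \cite{HKLL21} ends by turning to convex classes. Its authors observe that both measures essentially count ambient dimensions, and they ask for measures that adapt to structure such as sparsity. It is not obvious that there is much to gain. Against worst-case action sets, a convex symmetric class with a large eluder dimension might simply be hard to learn.

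The known examples in which the eluder dimension is loose do not decide this. Some rely on informative actions \cite{RV18,HLW20}, which an adversary can withhold. Others have a small \textit{star number} \cite{HY15,FRSX21}, a non-sequential relative of the eluder dimension that also yields regret bounds \cite{FKQR21}. These include thresholds and the binary classes of Li et al.\ \cite{LKFS22}. They are not convex, and convexity can destroy the separation: the symmetric convex hull of $n$ thresholds contains every spike of height $1/2$, and hence an $n$-armed bandit. In the opposite direction, the eluder dimension is known to enter lower bounds for gap-dependent and variance-dependent guarantees \cite{FRSX21,JQRW24}.

This leaves a basic question:
\begin{center}
{\em Does a large eluder dimension make a convex symmetric class hard to learn?\\
Exactly how much regret does it force?}
\end{center}

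\paragraph{Contribution.}
We answer this question up to logarithmic factors. An $\epsilon$-eluder dimension of $n$ forces regret
\[
\Psi(n,\epsilon,T)=\min\big\{\epsilon T,\ \sqrt{\epsilon}\,T^{3/4},\ \sqrt{nT}\big\},
\]
and it forces no more. In particular, there is an $\ell_1$-constrained linear class with eluder dimension at least $2^d$ at a constant scale, whose regret against every adaptive sequence of action sets is $\mathrm{poly}(d,\log T)\,T^{3/4}$. Thus both measures can be exponentially wrong on a convex class, in the very setting for which the eluder dimension was designed. The failure extends to algorithms: on this class TS learns exponentially faster than any UCB algorithm. The exponent $3/4$ is the exact threshold for both phenomena.

The upper bound has two new ingredients. The first is a recursive construction in which later actions carry random sketches of earlier ones. The second is an analysis of TS that handles changing action sets without paying for the covering number of the class.

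\section{Preliminaries}

\paragraph{Notation.}
We use the following conventions:
\begin{itemize}
\item $\cX$ is the set of actions and $\cF\subseteq[-1,1]^{\cX}$ is the function class. We call $\cF$ a \textit{norm ball} if it is convex and $\cF=-\cF$.
\item For a feature map $\phi$ into a Hilbert space, $\cB(S)=\{\langle b,\phi(\cdot)\rangle:\|b\|\le S\}$ is the RKHS ball of radius $S$.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Entropy and mutual information are denoted by $\Ent$ and $I$.
\item $C$ and $c$ are positive absolute constants that may change between lines. The notation $\tO$ hides logarithmic factors, and $L=\log_2(2n)$.
\end{itemize}

\paragraph{Regret.}
An \textit{environment} consists of a function $f\in\cF$ and a rule that selects a nonempty finite set $\cA_t\subseteq\cX$ from the past actions and rewards. In round $t$ the learner sees $\cA_t$, plays $x_t\in\cA_t$, and observes $r_t$, which is $f(x_t)$ plus independent standard Gaussian noise. We write $H_t=(\cA_1,x_1,r_1,\dots,\cA_t)$ for the history before $x_t$ is chosen.

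\begin{definition}[Minimax Regret]
The minimax regret of $\cF$ is
\[
R_T(\cF)=\inf_{\mathrm{learner}}\ \sup_{\mathrm{environment}}\ \E\sum_{t=1}^T\Big(\max_{x\in\cA_t}f(x)-f(x_t)\Big).
\]
\end{definition}

Randomized rules are mixtures of deterministic ones, so allowing them does not change $R_T$. Let $x_t^*$ maximize $f$ on $\cA_t$, with a fixed rule for ties. Given a prior over environments, TS draws $x_t$ from the conditional law of $x_t^*$ given $H_t$.

\paragraph{Eluder Dimension.}
\begin{definition}[Eluder Dimension \cite{RV13}]
An action $x$ is $\epsilon$-independent of $x_1,\dots,x_k$ if some $f,f'\in\cF$ satisfy $\sum_{j\le k}(f(x_j)-f'(x_j))^2\le\epsilon^2$ and $f(x)-f'(x)>\epsilon$. A sequence is an $\epsilon$-eluder sequence if, for some $\epsilon'\ge\epsilon$, each of its terms is $\epsilon'$-independent of the earlier terms. The supremum of the lengths of such sequences is $\edim(\cF,\epsilon)$.
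\end{definition}

\paragraph{Information Gain.}
\begin{definition}[Information Gain]
For $\lambda>0$, let $\gamma(\lambda;x_1,\dots,x_m)=\log\det\big(I+\lambda^{-1}\sum_i\phi(x_i)\phi(x_i)^\top\big)$. The critical information gain is the least $m\ge1$ for which this quantity is at most $m\log\frac32$ for all $x_1,\dots,x_m$.
\end{definition}

We need one direction of the equivalence between the two measures.

\begin{theorem}[{\cite[Lemma 3.4 and Theorem 3.1]{HKLL21}}]\label{thm:hkll}
Let $\cF\subseteq\cB(S)$ and $\lambda=(\epsilon/2S)^2$. Every $\epsilon$-eluder sequence $x_1,\dots,x_m$ satisfies $\gamma(\lambda;x_1,\dots,x_m)>m\log\frac32$. Consequently the critical information gain exceeds $\edim(\cF,\epsilon)$.
\end{theorem}

\section{Main Results}

Our main theorem gives a norm ball that has a large eluder dimension and is nevertheless easy to learn. One class works for all horizons.

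\begin{theorem}\label{thm:ub}
For every $n\ge2$ and $0<\epsilon\le\frac12$, there is a norm ball $\cF_{n,\epsilon}$ on $n+1$ actions such that $\edim(\cF_{n,\epsilon},\epsilon)\ge n$ and, for all $T\ge1$,
\[
R_T(\cF_{n,\epsilon})\le C\log^6(nT)\cdot\min\big\{\epsilon T,\ \sqrt{\epsilon}\,T^{3/4},\ \sqrt{nT}\big\}.
\]
\end{theorem}

By Theorem~\ref{thm:hkll}, every RKHS ball containing $\cF_{n,\epsilon}$ has critical information gain larger than $n$, whatever the kernel. The next theorem shows that no norm ball has substantially smaller regret.

\begin{theorem}\label{thm:lb}
Let $0<\epsilon\le\frac12$ and $n\ge C\log(1/\epsilon)$. If $\cF$ is a norm ball with $\edim(\cF,\epsilon)\ge n$, then for all $T\ge1$,
\[
R_T(\cF)\ge\frac{c}{\log(n/\epsilon)}\cdot\min\big\{\epsilon T,\ \sqrt{\epsilon}\,T^{3/4},\ \sqrt{nT}\big\}.
\]
If $\cF$ is an RKHS ball, the middle term can be deleted from the minimum.
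\end{theorem}

The two theorems identify the rates at which a small eluder dimension is necessary.

\begin{corollary}\label{cor:threshold}
Fix $\frac12\le\rho<\frac34$. If a norm ball satisfies $R_T(\cF)\le AT^\rho$ for all $T$, where $A\ge1$, then for $0<\epsilon\le\frac12$,
\[
\edim(\cF,\epsilon)=\tO\Big(\big(A^2\epsilon^{2-4\rho}\big)^{1/(3-4\rho)}\Big).
\]
This relation is tight up to logarithmic factors. In contrast, there is a single norm ball with $R_T(\cF)=\tO(T^{3/4})$ whose eluder dimension is not bounded by any polynomial in $1/\epsilon$.
\end{corollary}

Below we state four lemmas and derive these results from them. The lemmas are proved in the appendix.

\subsection{Proofs of the main results}

Given a matrix $M\in[-2,2]^{n\times n}$, let $\cX=\{0,1,\dots,n\}$ and define
\[
f_\theta(j)=\sum_{i=1}^n\theta_iM_{ij}\quad(j\in[n]),\qquad f_\theta(0)=0,\qquad
\cF(M,\epsilon)=\{\epsilon f_\theta:\|\theta\|_1\le1\}.
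\]
If $M$ is upper triangular with unit diagonal, the pairs $\pm\epsilon f_{e_j}$ show that $1,\dots,n$ is an $\epsilon$-eluder sequence. The reward of an action then cannot be inferred from \textit{earlier} actions. It may still be possible to infer it from \textit{later} ones.

\begin{definition}[Redundancy]
For $\Lambda\ge1$, the matrix $M$ is $\Lambda$-redundant if every nonempty $Y\subseteq\cX$ contains an action $y$ such that
\[
f_\theta(y)^2\le\Lambda^2\Big(\sum_{x\in Y\setminus\{y\}}f_\theta(x)^2+\frac{\|\theta\|_1^2}{|Y|}\Big)\qquad\text{for all }\theta\in\R^n.
\]
\end{definition}

Redundancy is a quantitative form of having a small star number. It concerns every subset of actions, so the adversary cannot defeat it by withholding some of them.

\begin{lemma}\label{lem:matrix}
For every $n\ge2$, there is a $CL^4$-redundant upper triangular matrix $M\in[-2,2]^{n\times n}$ whose diagonal entries equal $1$ and whose first row has entries in $[\frac12,\frac32]$.
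\end{lemma}

We set $\cF_{n,\epsilon}=\cF(M,\epsilon)$ for this matrix. It is built in stages $m=2,4,8,\dots$. Stage $m$ compresses the current matrix to $m$ dimensions by a Johnson--Lindenstrauss sketch \cite{JL84}, and adds a faint random measurement of the sketch to each column, above the diagonal only. Any $m$ later columns can then decode earlier columns to accuracy about $m^{-1/2}$. The added measurements are rewards too, so later stages must sketch them in turn.

Redundancy yields a decoupling inequality, by an argument adapted from the comparison of star number and disagreement coefficient \cite{HY15,FRSX21,FKQR21}. What matters for us is that its error term scales with the norm of $\theta$.

\begin{lemma}\label{lem:decouple}
Let $M$ be $\Lambda$-redundant. Let $(\theta,x)$ be a random pair in $\R^n\times\cX$ with $\theta$ bounded, and let $x'$ be a copy of $x$ that is independent of the pair. For every integer $k\ge1$,
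\[
\E f_\theta(x)\le C\Lambda\sqrt{\log(2k)}\,\Big(k\,\E f_\theta(x')^2+\frac1k\,\E\|\theta\|_1^2\Big)^{1/2}.
\]
\end{lemma}

For a fixed action set, this lemma and the method of \cite{RV16} would suffice, because the optimal action has entropy at most $L$. When the sets change, there is a new optimal action to learn in every round. To handle this we imagine a chain of increasingly well-informed observers.

\begin{definition}[Pinned Distribution]
A finitely supported distribution $\mu$ on $\R^n$ is $\eta$-pinned if $\E\big\|\E[\theta\mid x]-\E\theta\big\|_1^2\le\eta$ for every random pair $(\theta,x)$ with $\theta\sim\mu$ and $x\in\cX$.
\end{definition}

\begin{lemma}\label{lem:pin}
Fix a learner and a finitely supported prior over environments for $\cF(M,\epsilon)$, with parameter $\theta$. There are finite-valued random variables $Z_t^h$, for $t\in[T]$ and $h\ge0$, with the following properties. Each $Z_t^h$ is a function of $(H_t,\theta)$ and also of $(H_t,Z_t^{h+1})$, and $Z_t^0$ is constant. Moreover,
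\begin{enumerate}
\item[(i)] the law of $\theta$ given $(H_t,Z_t^h)$ is almost surely $4^{1-h}L$-pinned;
\item[(ii)] $\sum_{t=1}^T I(Z_t^h;r_t\mid H_t,x_t)\le4^{h+1}L$.
\end{enumerate}
\end{lemma}

This is a sequential, multi-level version of the pinning argument of \cite{Mon08,RT12}. A different chaining of information bounds, over nets of actions, appears in \cite{GROS24}. The factors $4^{-h}$ in (i) and $4^h$ in (ii) cancel in Lemma~\ref{lem:decouple}, so every level of the chain has the same cost.

\begin{proposition}\label{prop:ts}
Let $M$ be $\Lambda$-redundant and $0<\epsilon\le\frac12$. Under every finitely supported prior over environments, the expected regret of TS on $\cF(M,\epsilon)$ is at most
\[
C\Lambda\sqrt{L}\,\log^{3/2}(2T)\cdot\sqrt\epsilon\,T^{3/4}.
\]
The same bound holds for $R_T(\cF(M,\epsilon))$.
\end{proposition}

\begin{proof}
Put $\theta_t^h=\E[\theta\mid H_t,Z_t^h]$ and $d_t^h=\theta_t^{h+1}-\theta_t^h$. Let $h_*$ be the least $h\ge0$ with $4^h\ge\epsilon\sqrt T$. Given $H_t$, the action $x_t$ is independent of $\theta$ and has the law of $x_t^*$. Hence $\E f_\theta(x_t)=\E f_{\theta_t^0}(x_t^*)$, and the expected regret equals
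\begin{equation}\label{eq:chain}
\epsilon\sum_t\E f_{\theta-\theta_t^{h_*}}(x_t^*)+\sum_{h<h_*}\epsilon\sum_t\E f_{d_t^h}(x_t^*).
\end{equation}
In the first sum, condition on $(H_t,Z_t^{h_*},x_t^*)$ and use (i) together with $|f_v|\le2\|v\|_1$. This bounds it by $2\epsilon T(4^{1-h_*}L)^{1/2}\le4\sqrt{L\epsilon}\,T^{3/4}$.

Now fix $h<h_*$ and let $\bar d_t=\E[d_t^h\mid H_t,Z_t^h,x_t^*]$, so that $\E f_{d_t^h}(x_t^*)=\E f_{\bar d_t}(x_t^*)$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $(H_t,Z_t^{h+1})$. Then $\theta_t^{h+1}=\E[\theta'\mid H_t,Z_t^{h+1},x_t^*]$, and therefore
\[
\bar d_t=\E[\theta'\mid H_t,Z_t^h,x_t^*]-\E[\theta'\mid H_t,Z_t^h].
\]
Since $\theta'$ and $\theta$ have the same law given $(H_t,Z_t^h)$, property (i) gives
\begin{equation}\label{eq:norm}
\E\|\bar d_t\|_1^2\le4^{1-h}L.
\end{equation}

Given $(H_t,x_t)$, the reward is a variable in $[-1,1]$ plus an independent standard Gaussian, so it is subgaussian with variance proxy $2$. By the Donsker--Varadhan inequality, a change of its law with relative entropy $\kappa$ moves its mean by at most $2\sqrt\kappa$. Applying Jensen's inequality, the orthogonality of martingale increments, and then this fact, we obtain
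\begin{equation}\label{eq:info}
\epsilon^2\,\E f_{\bar d_t}(x_t)^2\le\epsilon^2\,\E f_{d_t^h}(x_t)^2\le\epsilon^2\,\E f_{\theta_t^{h+1}-\theta_t^0}(x_t)^2\le4I(Z_t^{h+1};r_t\mid H_t,x_t).
\end{equation}

Apply Lemma~\ref{lem:decouple} conditionally on $H_t$ to the pair $(\bar d_t,x_t^*)$, with $x'=x_t$. The Cauchy--Schwarz inequality, \eqref{eq:norm}, \eqref{eq:info} and (ii) give
\[
\epsilon\sum_t\E f_{d_t^h}(x_t^*)\le C\Lambda\sqrt{T\log(2k)}\,\Big(4^{h+3}Lk+\frac{4^{1-h}L\epsilon^2T}{k}\Big)^{1/2}.
\]
Take $k=\lceil4^{-h}\epsilon\sqrt T\rceil$, which is at most $2\cdot4^{-h}\epsilon\sqrt T$ because $h<h_*$. The right side is then at most $C\Lambda\sqrt{L\log(2T)}\sqrt\epsilon\,T^{3/4}$. There are at most $C\log(2T)$ levels in \eqref{eq:chain}, which proves the bound for TS.

For the minimax bound we use duality, as in \cite{LS19}. Describe a learner by the products $\pi_t(\cA_{1:t},x_{1:t};r_{1:t-1})$ of the probabilities it assigns to $x_1,\dots,x_t$. These are finitely many nonnegative functions in the spaces $L^\infty(\R^{t-1})$, subject only to $\pi_0=1$ and $\sum_{x_t\in\cA_t}\pi_t=\pi_{t-1}$. Learners thus form a convex weak-$*$ compact set. In a fixed environment, the expected regret is a sum of integrals of the $\pi_t$ against integrable functions, so it is linear and weak-$*$ continuous. By Sion's minimax theorem \cite{Sio58}, $R_T$ is the supremum of the optimal Bayesian regret over finitely supported priors.
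\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The bound on the eluder dimension was noted above. Lemma~\ref{lem:matrix} and Proposition~\ref{prop:ts} give the middle term. Every learner has regret at most $4\epsilon T$.

For the last term, ignore the structure and use the usual index algorithm for $n+1$ arms. With probability at least $1-1/T$, the mean of the first $N$ rewards of every arm is accurate to $C\sqrt{\log(nT)/N}$ for all $N\le T$. Summing these widths over the arms played gives regret $C\sqrt{nT\log(nT)}$, for any action sets.
\end{proof}

The lower bound comes from inscribing an RKHS ball in $\cF$. The next lemma is an eluder-dimension form of the kernel lower bound in \cite{MS26}; we include a short direct proof.

\begin{lemma}\label{lem:kernel}
Suppose that $\|\phi(x)\|\le1$ for all $x$ and $\edim(\cB(1),\delta)\ge m$, where $0<\delta\le\frac12$ and $m\ge C\log(m/\delta)$. Then
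\[
R_T(\cB(1))\ge\frac{c}{\sqrt{\log(m/\delta)}}\min\{\delta T,\sqrt{mT}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For an RKHS ball, rescale the features so that the radius is $1$. Then $\|\phi\|\le1$, since the class is bounded by $1$, and Lemma~\ref{lem:kernel} applies with $m=n$ and $\delta=\epsilon$.

For a general norm ball, take an $\epsilon$-eluder sequence of length $m\le n$ with witnesses $f_i,f_i'$, and set
\[
\phi(x)=\frac1{2\sqrt m}\big(f_i(x)-f_i'(x)\big)_{i\le m}.
\]
Then $\|\phi\|\le1$. Also $\cB(1)\subseteq\cF$, because $(f_i-f_i')/2\in\cF$ and $\|b\|_1\le\sqrt m\,\|b\|$. The parameters $\pm e_i$ show that $\edim(\cB(1),\epsilon/\sqrt m)\ge m$. So for $m_0\le m\le n$, where $m_0=\lceil C\log(n/\epsilon)\rceil$, Lemma~\ref{lem:kernel} gives
\[
R_T(\cF)\ge\frac{c}{\sqrt{\log(n/\epsilon)}}\min\Big\{\frac{\epsilon T}{\sqrt m},\sqrt{mT}\Big\}.
\]
The assumption on $n$ ensures that $m_0\le n$. Choose the $m$ in this range that is closest to $\lceil\epsilon\sqrt T\rceil$.
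\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $C\log(1/\epsilon)\le n\le\edim(\cF,\epsilon)$. Theorem~\ref{thm:lb} with $T=\lceil n^2/\epsilon^2\rceil$ gives $n^{3/2-2\rho}\le CA\epsilon^{1-2\rho}\log(n/\epsilon)$, which proves the first claim. Tightness follows from Theorem~\ref{thm:ub}, because a weighted geometric mean of the last two terms of $\Psi$ gives $\Psi\le\epsilon^{2\rho-1}n^{3/2-2\rho}\,T^\rho$.

For the last claim, let $M_l$ be the matrix of Lemma~\ref{lem:matrix} of size $2^{l^2}$. Place the classes $\cF(M_l,2^{-l})$, $l\ge1$, on disjoint sets of actions, extend them by zero, and let $\cF$ be their convex hull. Then $\edim(\cF,2^{-l})\ge2^{l^2}$.

Given $T$, put $l_0=\lceil\log_2(2T)\rceil$. Actions in blocks $l>l_0$ have mean reward at most $1/T$ in absolute value. The learner treats them as the action $0$ and replaces their rewards by fresh standard Gaussians, at a total cost of at most $2$. What remains is $\cF(M,\frac12)$, where $M$ is block diagonal with blocks $2^{1-l}M_l$ for $l\le l_0$. Applying redundancy to the largest intersection of $Y$ with a block shows that $M$ is $C\sqrt{l_0}\,l_0^8$-redundant. Proposition~\ref{prop:ts} now gives $R_T(\cF)=\tO(T^{3/4})$.
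\end{proof}

\section{Case Study: Comparison of Two Algorithms}

The analysis in \cite{RV13} gives UCB and TS the same guarantee. We now show that on $\cF_{n,\epsilon}$ the large eluder dimension is a real obstacle for one of them only.

\paragraph{Setting.}
By a UCB algorithm we mean any learner of the following form. It computes a nonempty set $\cC_t\subseteq\cF$ from $H_t$ and plays an action of $\cA_t$ that maximizes $\sup_{g\in\cC_t}g(x)$. We ask only that $\Pr(f\in\cC_t)\ge\frac34$ in every environment and every round. The sets need not come from least squares.

\begin{proposition}\label{prop:ucb}
Every UCB algorithm for $\cF_{n,\epsilon}$ has expected regret at least $\frac1{32}\min\{\epsilon T,\sqrt{nT}\}$ in some environment.
\end{proposition}

\begin{proof}
Let $\tau=\lceil T/(n-1)\rceil$ and $\Delta=\min\{\epsilon,\tau^{-1/2}\}$. For $j=2,\dots,n$ in turn, offer $\{0,j\}$ for $\tau$ rounds, stopping after round $T$. The functions $f=-\frac\Delta4f_{e_1}$ and $g_j=f+\frac\Delta2f_{e_j}$ belong to the class. They agree on $0,\dots,j-1$, while $f(j)\le-\Delta/8$ and $g_j(j)\ge\Delta/8$.

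Up to the end of block $j$, the laws of the history under $f$ and $g_j$ have relative entropy at most $\tau\Delta^2/8\le\frac18$. Their total variation distance is therefore at most $\frac14$. Under $f$, each round of block $j$ thus has $g_j\in\cC_t$ with probability at least $\frac12$. In that event the algorithm plays $j$ and loses at least $\Delta/8$. Its regret is at least $T\Delta/16$, and $\Delta\ge\min\{\epsilon,\frac12\sqrt{n/T}\}$.
\end{proof}

Take $\epsilon=\frac12$ and $n=2^d$. Every UCB algorithm has linear regret for horizons up to $2^d$. By Proposition~\ref{prop:ts}, TS has Bayesian regret $\mathrm{poly}(d,\log T)\,T^{3/4}$, and some learner achieves the same bound in the worst case.

No such gap is possible below the exponent $3/4$. Let $N_\infty(\alpha)$ be the covering number of $\cF$ in the supremum norm. It is shown in \cite{RV13} that least-squares confidence sets of squared radius $\beta=\tO(\log N_\infty(\alpha)+\alpha T+1)$ are valid, and that at most $(4\beta/\epsilon^2+1)\edim(\cF,\epsilon)$ rounds have confidence width above $\epsilon$. Discretizing the values of $\cF$ on a maximal $\alpha$-independent sequence gives $\log N_\infty(\alpha)=\tO(\edim(\cF,\alpha))$.

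Now suppose that a norm ball has $R_T(\cF)\le AT^\rho$ for all $T$, with $\rho<\frac34$. Corollary~\ref{cor:threshold} bounds its eluder dimension by a polynomial. Taking $\alpha$ and then $\epsilon$ to be small negative powers of $T$ shows that UCB has regret $\mathrm{poly}(A)\,T^{\rho'}$, where $\rho'<1$ depends only on $\rho$. So optimism learns, with polynomially many samples, every norm ball that some algorithm learns with an exponent below $3/4$, and this stops being true at $3/4$.

\section{Conclusion}

We have determined the regret that a large eluder dimension forces on a convex symmetric class. In Hilbert spaces it is the regret of an $n$-armed bandit. In general it is capped at $\sqrt\epsilon\,T^{3/4}$, however large $n$ is. A measure that adapts to sparsity, of the kind requested in \cite{HKLL21}, can therefore be exponentially sharper than eluder dimension and information gain, even for convex classes and adversarial action sets. Our class is random and built for the purpose, and our worst-case learner is obtained by duality. We leave open whether the class can be made explicit and the learner efficient, and whether a similar gap occurs for $\ell_p$ balls with $1<p<\infty$ and $p\ne2$.

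\newpage
\appendix
\section{Proofs of the lemmas}

\paragraph{Additional notation.}
We write $A_S$ for the columns of $A$ indexed by $S$, and $\circ$ for the entrywise product. The factorization norm $\|A\|_{\fac}$, often called $\gamma_2$, is the minimum of $\max_i\|u_i\|\cdot\max_j\|w_j\|$ over representations $A_{ij}=\langle u_i,w_j\rangle$. For an $n\times n$ matrix the vectors can be taken in $\R^n$. It is a norm, and it satisfies (see \cite{LSS08})
\[
|A_{ij}|\le\|A\|_{\fac},\qquad\|A\circ B\|_{\fac}\le\|A\|_{\fac}\|B\|_{\fac},\qquad\|A\circ B\|\le\|A\|_{\fac}\|B\|.
\]
The $n\times n$ matrix $(\mathbf 1[i<j])$ has factorization norm at most $L$. Indeed, splitting it by the first binary digit at which $i-1$ and $j-1$ differ gives at most $L$ matrices, each consisting of all-ones blocks with disjoint rows and columns. Repeating or deleting rows does not increase the norm.

We also use three standard Gaussian estimates \cite{Ver18}. Let $\xi$ be a standard Gaussian vector, and let $\Gamma$ have $m$ rows, at most $m$ columns, and independent $N(0,1/m)$ entries. For fixed $b$ and $A$, each of the following holds with probability at least $1-2e^{-t}$:
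\begin{align}
\|\Gamma\|&\le C\big(1+\sqrt{t/m}\big),\tag{G1}\\
|\langle b,\xi\rangle|&\le\sqrt{2t}\,\|b\|,\tag{G2}\\
|\xi^\top A\xi-\tr A|&\le C\big(\sqrt t\,\|A\|_F+t\|A\|\big).\tag{G3}
\end{align}
The last one is the Hanson--Wright inequality.

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $m$ range over the powers of two with $2\le m\le n/2$. Call $(S,S')$ an \textit{$m$-pair} if $S,S'\subseteq[n]$ have $m$ elements each and $\max S<\min S'$. For $E\in\R^{[n]\times S}$, put
\[
\|E\|_{\infty,1}=\sum_{y\in S}\max_i|E_{iy}|.
\]
This is the largest of the \textit{test sums} $\sum_y\sigma_yE_{i(y),y}$, over signs $\sigma_y$ and rows $i(y)$. A \textit{decoder} for the pair is a matrix $D\in\R^{[n]\times S}$ whose rows outside $S\cup S'$ vanish and whose rows in $S$ form an orthogonal projection of rank $m/2$. We will construct $M$ so that every $m$-pair has a decoder with
\begin{equation}\label{eq:decoder}
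\|D\|\le CL^4,\qquad\|MD\|_{\infty,1}\le CL^4\sqrt m.
\end{equation}

\medskip\noindent\textit{Step 1: decoders imply redundancy.}
If $0\in Y$, take $y=0$. If $|Y|\le3$, use $|f_\theta|\le2\|\theta\|_1$. Otherwise choose $m$ with $2m\le|Y|<4m$, and an $m$-pair inside $Y$. The entries $D_{yy}$, $y\in S$, lie in $[0,1]$ and sum to $m/2$, so at least $m/3$ of them are at least $\frac14$. By \eqref{eq:decoder}, one of these indices $y$ has $\max_i|(MD)_{iy}|\le CL^4/\sqrt m$. Since $\sum_jf_\theta(j)D_{jy}=\sum_i\theta_i(MD)_{iy}$, the Cauchy--Schwarz inequality gives
\[
\frac14|f_\theta(y)|\le\|D\|\Big(\sum_{x\in Y\setminus\{y\}}f_\theta(x)^2\Big)^{1/2}+\frac{CL^4}{\sqrt m}\|\theta\|_1 .
\]
Thus $M$ is $CL^4$-redundant.

\medskip\noindent\textit{Step 2: the construction.}
Start from the matrix $(\mathbf 1[i\in\{1,j\}])$, which has factorization norm at most $\sqrt2$. There is one stage for each $m$, in increasing order. Each stage adds a strictly upper triangular matrix of factorization norm at most $1/(2L)$. Since there are at most $L$ stages, the current matrix always has factorization norm at most $2$, and the final matrix has the required entries.

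At stage $m$, write the current matrix as $M_{ij}=\langle u_i,w_j\rangle$ with $\|u_i\|\le1$ and $\|w_j\|\le2$, and let $W$ have columns $w_j$. Draw independent matrices $\Pi,G\in\R^{m\times n}$ with independent $N(0,1/m)$ entries, and let $g_j$ be the columns of $G$. The stage adds the matrix
\[
N_{ij}=a\,\mathbf 1[i<j]\,\langle\Pi u_i,g_j\rangle,\qquad a=c_0/L^3,
\]
where $c_0$ is a small absolute constant fixed below.

The stage also fixes a decoder for every $m$-pair. Since $\|W_S\|_F^2\le4m$, the projection $P$ onto the bottom $m/2$ right singular vectors of $W_S$ satisfies $\|W_SP\|\le3$. Define $P'$ from $W_{S'}$ in the same way. Let $V=W_SP$, with columns $v_y$. The decoder has rows $P$ on $S$ and rows $-Q$ on $S'$, where
\[
Q=\frac2a\,P'G_{S'}^\top\Pi V.
\]

Every estimate below that concerns a $k$-pair uses (G1)--(G3) with $t=10kL$. There are at most $n^{2k}(2n)^k\le e^{3kL}$ choices of a pair and a test sum. By a union bound, first over $\Pi$ and then over $G$ given $\Pi$, all the estimates of the stage hold together with positive probability. We fix such an outcome.

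First, (G1) with $t=10mL$ gives
\begin{equation}\label{eq:norms}
\|\Pi u_i\|,\ \|\Pi V\|,\ \|g_j\|,\ \|G_{S'}\|\le C\sqrt L
\end{equation}
for all $i,j$ and all $m$-pairs. Hence $\|N\|_{\fac}\le CaL^2$, which is at most $1/(2L)$ for small enough $c_0$. Also $\|Q\|\le CL/a$, so the new decoders have norm at most $CL^4$.

\medskip\noindent\textit{Step 3: the effect on earlier decoders.}
Let $D$ be a matrix with $n$ rows and $k\le m$ columns that does not depend on $G$. A test sum of $ND$ equals
\[
a\sum_j\Big\langle g_j,\ \sum_y\tilde D_{jy}\,\sigma_y\Pi u_{i(y)}\Big\rangle,\qquad\tilde D_{jy}=\mathbf 1[i(y)<j]\,D_{jy}.
\]
We have $\|\tilde D\|\le L\|D\|$. Given $\Pi$, the sum is therefore a centered Gaussian of variance at most $(a^2/m)L^2\|D\|^2\cdot CLk\le Ca^2L^3\|D\|^2$. By (G2),
\begin{equation}\label{eq:old}
\|ND\|_{\infty,1}\le CaL^2\|D\|\sqrt k.
\end{equation}
For a decoder from an earlier stage $k$, this is at most $CL^3\sqrt k$.

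\medskip\noindent\textit{Step 4: the new decoders.}
Fix an $m$-pair and set $\kappa_i=\frac2m\sum_{j\in S',\,j>i}P'_{jj}\in[0,1]$. We claim that
\[
(M_SP)_{iy}=\langle u_i,v_y\rangle=\kappa_i\langle u_i,v_y\rangle.
\]
If $i\le\max S$, then $\kappa_i=1$. If $i>\max S$, then row $i$ of $M_S$ vanishes because $M$ is upper triangular. This proves the claim. It follows that $(M+N)D=E^1+E^2-E^3+N_SP$, where
\[
E^1_{iy}=\kappa_i\big(\langle u_i,v_y\rangle-\langle\Pi u_i,\Pi v_y\rangle\big),\quad
E^2_{iy}=\kappa_i\langle\Pi u_i,\Pi v_y\rangle-(N_{S'}Q)_{iy},\quad
E^3=M_{S'}Q.
\]
We bound the test sums of the four terms.

A test sum of $E^1$ is $\tr B-\tr(\Pi B\Pi^\top)$, where $B=\sum_y\sigma_y\kappa_{i(y)}v_yu_{i(y)}^\top$. Here $\|B\|_F\le\|V\|\sqrt m\le3\sqrt m$. Up to sign, the sum is a centered quadratic form in standard Gaussians with matrix $\frac1mI_m\otimes B$. This matrix has Frobenius norm at most $3$ and operator norm at most $3/\sqrt m$. By (G3), $\|E^1\|_{\infty,1}\le CL\sqrt m$.

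A test sum of $N_{S'}Q$ is
\[
2\sum_{j,j'\in S'}P'_{jj'}\,g_j^\top B_j\,g_{j'},\qquad B_j=\sum_{y:\,i(y)<j}\sigma_y(\Pi u_{i(y)})(\Pi v_y)^\top.
\]
Its mean given $\Pi$ is $\sum_y\sigma_y\kappa_{i(y)}\langle\Pi u_{i(y)},\Pi v_y\rangle$. So the corresponding test sum of $E^2$ is, up to sign, a centered quadratic form with matrix $\frac2m\operatorname{diag}(B_j)\,(P'\otimes I_m)$. By \eqref{eq:norms}, $\|B_j\|_F\le CL\sqrt m$. The matrix thus has Frobenius norm at most $CL$ and operator norm at most $CL/\sqrt m$. By (G3), $\|E^2\|_{\infty,1}\le CL^2\sqrt m$.

A test sum of $E^3$ is $\frac2a\sum_y\sigma_y(\Pi v_y)^\top G_{S'}z_y$, where $z_y=P'W_{S'}^\top u_{i(y)}$ has norm at most $3$. Given $\Pi$, it is a centered Gaussian of variance
\[
\frac4{a^2m}\Big\|\sum_y\sigma_y\Pi v_yz_y^\top\Big\|_F^2\le\frac{36\|\Pi V\|^2}{a^2}\le\frac{CL}{a^2}.
\]
By (G2), $\|E^3\|_{\infty,1}\le CL\sqrt m/a\le CL^4\sqrt m$.

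Finally, \eqref{eq:old} applied to $P$, padded with zero rows, gives $\|N_SP\|_{\infty,1}\le C\sqrt m$.

Each decoder therefore has error at most $CL^4\sqrt m$ at the end of its own stage. By Step 3, each of the at most $L$ later stages adds at most $CL^3\sqrt m$. This proves \eqref{eq:decoder}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $q$ be the law of $x$, and define
\[
s(y)=\sup_{v\ne0}\frac{f_v(y)^2}{\E_qf_v^2+\|v\|_1^2/k^2}\le4k^2.
\]
Fix an integer $N\ge k$ and draw $y_1,\dots,y_N$ independently from $q$. Call an index $l$ \textit{free} if some $v$ satisfies
\[
f_v(y_l)^2>\Lambda^2\Big(\sum_{l'\ne l}f_v(y_{l'})^2+\frac{\|v\|_1^2}k\Big).
\]
Free indices carry distinct actions, since $\Lambda\ge1$. A set of $k$ such actions would contradict redundancy. By symmetry, index $1$ is therefore free with probability at most $k/N$.

Suppose that $s(y_1)>2\Lambda^2N$, and fix a $v$ that witnesses this. By Markov's inequality, $\sum_{l\ne1}f_v(y_l)^2\le2N\E_qf_v^2$ with conditional probability at least $\frac12$. Since $1/k\le2N/k^2$, index $1$ is free in that event. Hence $q\{s>2\Lambda^2N\}\le2k/N$, and
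\[
\E_qs\le2\Lambda^2\Big(k+\sum_{N=k}^{2k^2}\frac{2k}N\Big)\le C\Lambda^2k\log(2k).
\]
The Cauchy--Schwarz inequality gives $\E f_\theta(x)\le(\E_qs)^{1/2}\big(\E f_\theta(x')^2+\E\|\theta\|_1^2/k^2\big)^{1/2}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
We begin with two observations. First, to check that a distribution is pinned, it suffices to consider variables $x$ that are functions of $\theta$. Indeed, a general $x$ can be realized as a function of $\theta$ and an independent seed, and conditioning on the seed as well can only increase the quantity in the definition.

Second, if $\bar\theta_l$ are the conditional means of $\theta$ along any filtration, then
\begin{equation}\label{eq:energy}
\sum_l\E\|\bar\theta_{l+1}-\bar\theta_l\|_1^2\le2\log(2n+1)\le4L.
\end{equation}
To see this, let $p_l$ be the conditional means of the probability vector $(\theta_+,\theta_-,1-\|\theta\|_1)\in\R^{2n+1}$. Then $\|\bar\theta_{l+1}-\bar\theta_l\|_1\le\|p_{l+1}-p_l\|_1$. By Pinsker's inequality,
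\[
\E\|p_{l+1}-p_l\|_1^2\le2\,\E\,\mathrm{KL}(p_{l+1}\,\|\,p_l)=2\,\E[\Ent(p_l)-\Ent(p_{l+1})],
\]
and the sum telescopes.

We now define partitions $\cP_t^h$ of the finite support of $\theta$, determined by $H_t$. The partitions $\cP_t^0$ and $\cP_0^h$ are trivial. For $t,h\ge1$, start from the common refinement of $\cP_{t-1}^h$ and $\cP_t^{h-1}$. Suppose that some cell has positive probability given $H_t$, and that the posterior conditioned on this cell is not $4^{1-h}L$-pinned. Then split the cell into at most $n+1$ parts, using the first function of $\theta$, in a fixed order, that violates the condition. Each split is proper, so this process stops. Call the result $\cP_t^h$, and let $Z_t^h$ be the cell containing $\theta$. Property (i) holds by construction for $h\ge1$, and it holds for $h=0$ because $\|\theta\|_1\le1$.

Let $K_t^h$ be the number of splits, made in round $t$ at level $h$, of cells containing $\theta$. Consider the filtration that in each round reveals $(H_t,Z_t^{h-1})$ and then the outcomes of these splits one at a time, padded with empty steps to a fixed length. Whether a split takes place is known before its outcome is revealed. Each split contributes more than $4^{1-h}L$, in conditional expectation, to the sum in \eqref{eq:energy}. Therefore $\sum_t\E K_t^h\le4^h$.

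Given $(H_t,Z_{t-1}^h)$, the outcomes of the splits in round $t$ at levels $1,\dots,h$ form a prefix-free description of $Z_t^h$ over an alphabet of size $n+1$. Entropy is at most expected description length, so
\[
\Ent(Z_t^h\mid H_t)\le\Ent(Z_{t-1}^h\mid H_t)+\log(n+1)\sum_{l=1}^h\E K_t^l.
\]
Set $H_{T+1}=(H_T,x_T,r_T)$. Since $H_{t+1}$ contains $(H_t,x_t,r_t)$, we also have
\[
I(Z_t^h;r_t\mid H_t,x_t)\le\Ent(Z_t^h\mid H_t)-\Ent(Z_t^h\mid H_{t+1}).
\]
Combining the two inequalities and summing over $t$ bounds the sum in (ii) by $\log(n+1)\sum_{l=1}^h4^l\le4^{h+1}L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $z_1,\dots,z_m$ be a $\delta$-eluder sequence, and offer these actions in every round. Put $\Sigma=\sum_i\phi(z_i)\phi(z_i)^\top$ and $\lambda=\delta^2/4$. Let $d$ be the number of eigenvalues of $\Sigma$ that are at least $\lambda/4$. Both the rank and the norm of $\Sigma$ are at most $m$, so Theorem~\ref{thm:hkll} gives
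\[
m\log\tfrac32<d\log(1+m/\lambda)+m\log\tfrac54.
\]
Thus $d\ge cm/\log(m/\delta)$, and $d\ge32$ by the assumption on $m$.

For the corresponding eigenpairs $(\lambda_l,u_l)$, define $\psi_l(x)=\sqrt{m/\lambda_l}\,\langle u_l,\phi(x)\rangle$. If $\nu$ is uniform on the sequence, then $\E_\nu\psi\psi^\top=I_d$. Moreover $\langle b,\psi(\cdot)\rangle\in\cB(1)$ whenever $\|b\|\le\delta/(4\sqrt m)$. Let $\sigma=\min\{\delta/(4\sqrt m),T^{-1/2}\}$.

Fix a learner, and let $\pi$ be the average law of its actions when the reward function is zero. Set $V=I_d+\E_\pi\psi\psi^\top$. Since $\E_\nu\psi^\top V^{-1}\psi+\E_\pi\psi^\top V^{-1}\psi=d$, some available action $z$ has $\psi(z)^\top V^{-1}\psi(z)\ge d/2$. Let
\[
b=\frac{\sigma V^{-1}\psi(z)}{\sqrt{\psi(z)^\top V^{-1}\psi(z)}},\qquad f=\langle b,\psi(\cdot)\rangle.
\]
Then $b^\top Vb=\sigma^2$. Hence $f\in\cB(1)$ and $\E_\pi f^2\le\sigma^2$, while $f(z)\ge\sigma\sqrt{d/2}$.

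Under the zero function, the expected fraction of rounds with $f(x_t)\ge f(z)/2$ is at most $8/d\le\frac14$. The law of the interaction under $0$ has relative entropy at most $T\sigma^2/2\le\frac12$ with respect to its law under $f$, so their total variation distance is at most $\frac12$. Under $f$, the expected fraction is therefore at most $\frac34$. The regret is at least $Tf(z)/8\ge cT\sigma\sqrt d$, which is the claimed bound.
\end{proof}

\end{document}
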